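# Weak Learners for Convex Decision Regions: The Exponent Is Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage over random guessing that a weak classifier can guarantee is studied for problems with $k$ convex decision regions in $\mathbb R^d$. Mannor and Meir proved an advantage of $1/(4k)$ for linear classifiers when $d=1$, and conjectured a behavior of the form $k^{-l(d)}$ in general. We determine the order of growth of this exponent. Up to logarithmic factors in the distance of the data from the decision boundary, the conjecture holds with $d/6\le l(d)\le\lfloor d/2\rfloor+1$, and the exact values in low dimensions are $l(1)=l(2)=1$ and $l(3)=2$. The lower bound $d/6$ applies to every class of weak classifiers of finite VC-dimension. As a consequence, the number of AdaBoost iterations needed to halve the exponential loss is $k^{\Theta(d)}$ in the worst case, up to the same logarithmic factors.

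## 1 Introduction

The guarantees for boosting [7] assume a weak learner whose error is at most $1/2-\gamma$ under every weighting of the data. Both the number of iterations and the generalization bounds scale like $1/\gamma^2$. It is therefore important to know how the *edge* $\gamma$ depends on the geometry of the problem.

Mannor and Meir [9, Theorem 1] showed that if the target partitions the real line into at most $k$ intervals, then a linear classifier has edge $1/(4k)$ under any distribution. They conjectured that in $d$ dimensions the edge behaves like $k^{-l(d)}$, where $k$ measures the number of homogeneous convex regions. They later used geometric discrepancy to obtain an edge independent of the sample size, under geometric conditions on the data [10]. Alon *et al.* [2] studied, with discrepancy tools such as [1], how many points can be labelled arbitrarily while retaining a given edge, and this study was continued by da Cunha *et al.* [5]. Results of the latter kind limit the edge for $k$ regions, since each of $k$ points can be given its own region. They cannot give a limit below $1/(4k)$, an edge which is available on any $k$ points [9, Lemma 1]. To our knowledge, these works leave open even whether $l(d)$ must grow with $d$.

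The main contribution of this paper is a proof that $l(d)=\Theta(d)$. First, we show that linear classifiers achieve the exponent $\lfloor d/2\rfloor+1$. Second, and this is the central step, we construct partitions into $k$ convex regions on which the edge is at most $k^{-d/6+o(1)}$. The construction works against any class of finite VC-dimension. Thus polynomial classifiers of fixed degree, or decision trees of fixed depth, can improve on the exponent of linear classifiers by a factor of at most about three. We also find the exponent exactly for $d\le3$, and derive the corresponding convergence rates for AdaBoost. The exact value of $l(d)$ for $d\ge4$ is not determined here.

## 2 Construction of a Linear Weak Learner in $d$ Dimensions

The role of the edge can be seen in the following bound of Høgsgaard [8]. Suppose that on every sample of size $m$, and under every weighting, the weak learner achieves edge $\gamma$ using a class of VC-dimension $v$. Then, with probability at least $1-\delta$, the generalization error of AdaBoost after $T\ge\gamma^{-2}\ln m$ iterations is

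$$O\left(\frac{v\max\{1,\ln(m\gamma^2/v)\}}{m\gamma^2}+\frac{\ln(1/\delta)}{m}\right).\tag{1}$$

Our aim is to estimate $\gamma$. For $k\ge2$, let $\mathcal F_k$ be the class of functions $f:\mathbb R^d\to\{\pm1\}$ for which $\mathbb R^d$ can be partitioned into at most $k$ convex sets, on each of which $f$ is constant. For a class $H$ of binary classifiers and a probability measure $\mu$, set

$$\gamma_H(f,\mu)=\sup_{h\in H}\left|\mu\{h=f\}-\tfrac12\right|=\tfrac12\sup_{h\in H}|\mathbf E_\mu[fh]|.$$

We omit the subscript when $H$ consists of the linear classifiers $\pm\mathrm{sgn}(a\cdot x+b)$, where $\mathrm{sgn}(0)=1$. For $0<\eta\le1/2$, we say that $\mu$ has *gap* $\eta$ if it is concentrated on points $x\in[-1,1]^d$ such that $f$ is constant on $x+(-\eta,\eta)^d$. Throughout, $c$ and $C$ denote positive constants which depend only on $d$ and may change from line to line.

**Remark 1** For $d\ge2$ the edge cannot be bounded below in terms of $k$ alone. This is a form of the known XOR obstruction for networks with one hidden layer (see [4]). Take $f=\mathrm{sgn}(x_1)\mathrm{sgn}(x_2)\in\mathcal F_4$, and let $\mu$ be uniform on the points $(\pm25^{-i},\pm5^{-i})$, $1\le i\le n$. Consider a nonconstant linear classifier and the three numbers $|a_1|25^{-i}$, $|a_2|5^{-i}$, $|b|$. If one exceeds the sum of the others, the classifier is correct on exactly two points of the $i$th quadruple. Otherwise the two largest are within a factor of two, which happens for at most three values of $i$. Hence $\gamma(f,\mu)\le3/(2n)$.

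In view of this example, we allow the edge a logarithmic dependence on the gap.

**Definition 1** *The exponent $l(d)$ is the infimum of all $a$ for which there exist $b,c>0$ such that*

$$\gamma(f,\mu)\ge c\,k^{-a}\ln^{-b}(1/\eta)$$

*for all $k$ and $\eta$, all $f\in\mathcal F_k$, and all $\mu$ with gap $\eta$.*

Since our subject is the power of $k$, we do not optimize the power of the logarithm. A *mixture of weight $\Lambda$* is an integral of linear classifiers with respect to a signed measure of total variation at most $\Lambda$. We need two auxiliary lemmas, the first of which rests on the classical integrals of Dirichlet and Frullani.

**Lemma 1** *Let $n$ be odd and $0<\rho\le1/2$. There is a mixture $G$ on $\mathbb R^n$ of weight $(6\ln(1/\rho))^{n-1}$ such that*

$$\Big|G(t)-\prod_{i=1}^n\mathrm{sgn}(t_i)\Big|\le(2n+5)\rho\qquad\text{whenever }\rho\le|t_i|\le1\text{ for all }i.$$

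**Proof** The case $n=1$ is trivial, so let $n\ge3$. Set $R=\rho^{-4}$, and let $\kappa$ be the measure on $(0,\infty)$ with density $\frac{2}{\pi u}(e^{-u/R}-e^{-uR})$. Its total mass is $\frac4\pi\ln R\le6\ln(1/\rho)$, and

$$\chi(y):=\int\sin(uy)\,d\kappa(u)=\frac2\pi\big(\arctan(Ry)-\arctan(y/R)\big).$$

For $y>0$ we have $0\le\chi(y)\le1$ and $1-\chi(y)\le1/(Ry)+y/R$. Moreover, $\chi$ decreases on $[1,\infty)$. With independent uniform signs $\sigma_i$, define

$$G(t)=(-1)^{(n-1)/2}\int\mathbf E_\sigma\Big[\sigma_1\cdots\sigma_n\,\mathrm{sgn}\Big(\sigma_nt_n+\sum_{i<n}\sigma_iu_it_i\Big)\Big]\,d\kappa(u_1)\cdots d\kappa(u_{n-1}).$$

This is a mixture of the stated weight. For $y\ne0$ we have $\mathrm{sgn}(y)=\frac2\pi\int_0^\infty\sin(\omega y)\,d\omega/\omega$, with uniformly bounded partial integrals. Also, since $n$ is odd,

$$\mathbf E_\sigma\Big[\sigma_1\cdots\sigma_n\sin\Big(\sum_i\sigma_iy_i\Big)\Big]=(-1)^{(n-1)/2}\prod_i\sin y_i.$$

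Dominated convergence and Fubini's theorem therefore give

$$G(t)=\frac2\pi\int_0^\infty\Phi(\omega)\frac{\sin(\omega t_n)}{\omega}\,d\omega,\qquad\Phi(\omega)=\prod_{i<n}\chi(\omega t_i).$$

This expression is odd in each $t_i$, so we may assume that all $t_i\in[\rho,1]$. It remains to bound the integral of $(1-\Phi(\omega))\sin(\omega t_n)/\omega$.

The range $\omega\le\rho^2$ contributes at most $\rho^2$. For $\rho^2\le\omega\le\rho^{-2}$ we have $1-\Phi(\omega)\le n(\rho^3/\omega+\rho^4\omega)$, so this range contributes at most $2n\rho$. For $\omega\ge\rho^{-2}$, both $1/\omega$ and $\Phi(\omega)/\omega$ are decreasing and lie in $[0,\rho^2]$. By the second mean value theorem, the integral of each against $\sin(\omega t_n)$ is at most $2\rho^2/t_n\le2\rho$ in absolute value. Adding the three ranges proves the claim. ∎

**Lemma 2** *Let $B=[-2,2]^d$. Suppose that $f=\sum_{j=1}^N\epsilon_j\mathbf 1_{\Delta_j}$ almost everywhere on $B$, where $\epsilon_j=\pm1$ and the $\Delta_j\subset B$ are $d$-dimensional simplices. If $\mu$ has gap $\eta$, then $\gamma(f,\mu)\ge c/(N\ln^{d+1}(N/\eta))$.*

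**Proof** The indicator of a simplex $\Delta\subset B$ equals $\prod_{i=0}^d(1+\mathrm{sgn}\,t_i(x))/2$, where the $t_i$ are affine functions defining its facets. Normalize their gradients to have $\ell_1$ norm $1/4$, so that $|t_i|\le1$ on $B$. The product expands into an average of products of at most $d+1$ signs. Append the factor $\mathrm{sgn}(1)$ to each product of even length, and apply Lemma 1. We obtain a mixture $g_\Delta$ of weight $\Lambda=(6\ln(1/\rho))^{d+1}$. On $B$, the error $|g_\Delta-\mathbf 1_\Delta|$ is at most $C\rho$ where all $|t_i|\ge\rho$, and at most $2\Lambda$ elsewhere.

Let $U$ be uniform on $(-\eta,\eta)^d$, and set

$$g(x)=\mathbf E_U\sum_j\epsilon_jg_{\Delta_j}(x+U).$$

This is a mixture of weight $N\Lambda$. Each $t_i$ has a coefficient of absolute value at least $1/(4d)$, so $\mathbf P\{|t_i(x+U)|<\rho\}\le4d\rho/\eta$. For $\mu$-almost every $x$ we have $f(x+U)=f(x)$, and hence

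$$|g(x)-f(x)|\le CN\Lambda\rho/\eta\le CN\sqrt\rho/\eta.$$

Choose $\rho=c(\eta/N)^2$ so that the right side is at most $1/2$. Then $1/2\le\mathbf E_\mu[fg]\le2N\Lambda\,\gamma(f,\mu)$. ∎

We now count the simplices needed to describe $k$ convex regions.

**Theorem 1** *Let $a(d)=\lfloor d/2\rfloor+1$ for $d\ne2$, and $a(2)=1$. For every $f\in\mathcal F_k$ and every $\mu$ with gap $\eta$,*

$$\gamma(f,\mu)\ge\frac{c}{k^{a(d)}\ln^{d+1}(k/\eta)}.\tag{2}$$

**Proof** Intersect the regions with $B$, and discard those of volume zero. Separate each pair of the remaining regions by a hyperplane, and let $K_i$ be the intersection of $B$ with the resulting closed halfspaces that contain region $i$. The polytopes $K_i$ have disjoint interiors and cover $B$. Thus $K_i$ agrees with region $i$ up to a null set, and it has at most $k+2d$ facets.

A $d$-dimensional polytope with $n$ facets can be dissected into at most $Cn^{\lfloor d/2\rfloor}$ simplices. For simple polytopes this follows from the upper bound theorem and the bottom-vertex triangulation [11, Sections 5.5 and 6.5]. The general case follows by perturbing the facets and passing to a limit. Lemma 2 therefore applies with $N\le Ck^{\lfloor d/2\rfloor+1}$.

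For $d=2$, convexity implies that every corner of a polygon $K_i$, other than a corner of $B$, has degree at least three in the planar subdivision. By Euler's formula the subdivision has $O(k)$ edges, so $N\le Ck$. ∎

## 3 Construction of Hard Decision Regions

The proof of Theorem 1 pays for every vertex of every region. This might seem wasteful, since $k^2$ hyperplanes suffice to describe the partition. We now show that an exponent linear in $d$ is nevertheless necessary.

The construction has two parts. We first find a labelled distribution on long words, such that a few letters reveal almost nothing about the label. We then arrange for about $k^{d/3}$ points of $\mathbb R^d$ to read such words from a table with at most $k$ entries, where each entry is a convex region and any two points share few entries.

The label is the parity of the largest letter, a relative of Beigel's ODD-MAX-BIT function [3]. The next lemma adapts known tools from the study of approximate degree: symmetrization [12], interpolation at quadratically spaced nodes as in Špalek [15], and the correction of errors level by level, in the spirit of Thaler [16].

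**Lemma 3** *Let $r,L\ge1$ be integers, $M=9r^2$ and $\Omega=\{0,\dots,L\}^M$. Set $F(w)=(-1)^{\max_sw_s}$. There exist a probability distribution $D$ on $\Omega$ and a function $\psi:\Omega\to\mathbb R$ such that*

*(i) $|\psi(w)-F(w)D(w)|\le2^{-L}$ for every $w$;*

*(ii) $\sum_w\psi(w)g(w)=0$ for every $g$ that depends on at most $r$ coordinates.*

**Proof** Let $t_0=1$ and $t_i=9i^2$ for $1\le i\le r$. By Lagrange interpolation, every polynomial $q$ of degree at most $r$ satisfies

$$q(0)=\sum_{i=0}^r\lambda_iq(t_i),\qquad\lambda_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}.$$

Here $\lambda_0>0$, while for $i\ge1$,

$$|\lambda_i|=\frac1{9i^2-1}\prod_{\substack{1\le j\le r\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{2}{9i^2-1}\cdot\frac{(r!)^2}{(r-i)!\,(r+i)!}\le\frac1{4i^2}.$$

The negative coefficients thus have total absolute value less than $1/2$.

For signed measures on $\Omega$, write $\nu\equiv\nu'$ if they give the same integral to every function of at most $r$ coordinates. Let $R_{\ell,t}\nu$ be obtained from $\nu$ by setting a uniformly random set of $t$ coordinates to the value $\ell$. Fix a set $J$ of at most $r$ coordinates. The probability that the random set meets $J$ in a prescribed subset is a polynomial in $t$ of degree at most $r$. Consequently

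$$\nu\equiv\sum_{i=0}^r\lambda_iR_{\ell,t_i}\nu.\tag{3}$$

Let $D_0=\nu_0$ be the unit mass at the zero word, and for $1\le\ell\le L$ define

$$D_\ell=\sum_{i:\lambda_i>0}\lambda_iR_{\ell,t_i}\nu_{\ell-1},\qquad\nu_\ell=\sum_{i:\lambda_i<0}|\lambda_i|R_{\ell,t_i}\nu_{\ell-1}.$$

Both are nonnegative measures, supported on words whose largest letter is $\ell$. The mass of $\nu_\ell$ is at most $2^{-\ell}$. By (3), $D_\ell\equiv\nu_{\ell-1}+\nu_\ell$ for $\ell\ge1$, so the alternating sum telescopes:

$$\sum_{\ell=0}^L(-1)^\ell D_\ell-(-1)^L\nu_L\equiv0.\tag{4}$$

Let $S\ge1$ be the mass of $\sum_\ell D_\ell$. Take $D=S^{-1}\sum_\ell D_\ell$, and let $\psi$ be the left side of (4) divided by $S$. Then (ii) holds, and (i) follows from $\psi-FD=-(-1)^L\nu_L/S$. ∎

We can now prove the central result of the paper.

**Theorem 2** *Let $r=\lceil d/3\rceil$, and let $k$ be sufficiently large in terms of $d$. For every class $H$ of binary classifiers on $\mathbb R^d$ with VC-dimension at most $v$, where $v\ge1$, there exist $f\in\mathcal F_k$ and a finitely supported $\mu$ with gap $k^{-3}$ such that*

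$$\gamma_H(f,\mu)\le C\,(v\ln k)^{18r^2}\,k^{-r/2}.\tag{5}$$

**Proof** The data points will correspond to polynomials of low degree, whose graphs have small pairwise intersections, as in the designs of Nisan and Wigderson [13]. Squaring turns an incidence into a linear inequality, a device used by Erickson [6] for halfspace emptiness queries. The square of a univariate polynomial has only about twice as many coefficients, which keeps the dimension linear in $r$.

*The points.* Set

$$M=9r^2,\qquad p=\lfloor k/(rM^r)\rfloor,\qquad N=p^r,\qquad L=\lceil\log_2N\rceil.$$

Consider the $N$ polynomials $P(s)=\sum_{i=0}^{r-1}P_is^i$ with coefficients in $\{1,\dots,p\}$. Write $P(s)^2=\sum_{i=0}^{2r-2}Q_is^i$, and associate with $P$ the point

$$x(P)=\Big(\frac{P_0}{p},\dots,\frac{P_{r-1}}{p},\ \frac{Q_1}{rp^2},\dots,\frac{Q_{2r-2}}{rp^2},\ 0,\dots,0\Big)\in[-1,1]^d.$$

This is possible since $3r-2\le d$.

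*The regions.* Consider the integer pairs $(s,j)$ with $1\le s\le M$ and $1\le j\le rpM^{r-1}$. There are at most $k$ of them, and they include $(s,P(s))$ for every $P$ and every $s\le M$. The expression $\sum_{i\ge1}Q_is^i-2jP(s)+j^2$ is affine in the coordinates of $x(P)$. Hence there is an affine function $A_{s,j}$ on $\mathbb R^d$, with coefficients bounded by $Cp^2$, such that

$$A_{s,j}(x(P))=(P(s)-j)^2-P_0^2\qquad\text{for all }P.\tag{6}$$

Let $\tau$ be any table with entries $\tau(s,j)\in\{0,\dots,L\}$. Assign each $x\in\mathbb R^d$ to the pair that minimizes the score

$$A_{s,j}(x)-\frac{\tau(s,j)}{L+1},$$

breaking ties by a fixed order of the pairs. Set $f(x)=(-1)^{\tau(s,j)}$ for that pair. The set assigned to a pair is an intersection of open or closed halfspaces, so $f\in\mathcal F_k$.

The polynomial $P$ reads from the table the word

$$w(P)=\big(\tau(1,P(1)),\dots,\tau(M,P(M))\big)\in\Omega.$$

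Add $P_0^2$ to all the scores at $x(P)$. By (6), the pair $(s,P(s))$ then has score $-w_s(P)/(L+1)\le0$, while every pair with $j\ne P(s)$ has score at least $1/(L+1)$. It follows that

$$f(x(P))=F(w(P)).\tag{7}$$

Furthermore, every pair with the opposite label has a score exceeding the minimum by at least $1/(L+1)$. Moving each coordinate by less than $k^{-3}$ changes the scores by at most $Cp^2k^{-3}\le C/k$. Since $L\le C\ln k$, every measure on the points $x(P)$ has gap $k^{-3}$ when $k$ is large.

*The table.* Draw the entries of $\tau$ independently and uniformly, so that each $w(P)$ is uniform on $\Omega$. Take $D$ and $\psi$ from Lemma 3, and note that $|\psi|\le2$. For $h\in H$ define

$$X_h=\sum_Ph(x(P))\,\psi(w(P)).$$

The points $x(P)$ do not depend on $\tau$. Distinct polynomials $P,P'$ agree at no more than $r-1$ values of $s$. Given $w(P')$, therefore, at most $r-1$ letters of $w(P)$ are fixed and the rest are independent and uniform. Lemma 3(ii) gives $\mathbf E[\psi(w(P))\mid w(P')]=0$. The terms of $X_h$ are thus pairwise orthogonal, and

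$$\|X_h\|_2\le2\sqrt N.$$

We use the following form of the hypercontractive inequality [14, Theorem 10.21]. Suppose that $X$ is a sum of functions, each depending on at most $M$ members of a family of independent variables that are uniform on a set of size $L+1$. Then, for $q>2$,

$$\|X\|_q\le(q(L+1))^{M/2}\|X\|_2.$$

By Sauer's lemma, $H$ induces at most $(N+1)^v$ labellings of the points. Taking $q=2+v\ln(N+1)$, we obtain

$$\mathbf E\max_h|X_h|\le(N+1)^{v/q}\max_h\|X_h\|_q\le2e\,(q(L+1))^{M/2}\sqrt N.\tag{8}$$

*The weights.* Define

$$Z=\sum_PD(w(P)),\qquad Y=\max_h\Big|\sum_Ph(x(P))\,f(x(P))\,D(w(P))\Big|.$$

Then $\mathbf EZ=N(L+1)^{-M}$. By (7) and Lemma 3(i),

$$Y\le\max_h|X_h|+N2^{-L}\le\max_h|X_h|+1.$$

Hence (8) gives $\mathbf EY<W$, where $W=7(q(L+1))^{M/2}\sqrt N$. The variable $WZ-Y\,\mathbf EZ$ has positive mean, so it is positive for some table. Fix such a table. Then $Z>0$, and we let $\mu$ give the point $x(P)$ the weight $D(w(P))/Z$. We conclude that

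$$2\gamma_H(f,\mu)=\frac YZ<\frac{W}{\mathbf EZ}=\frac{7q^{M/2}(L+1)^{3M/2}}{\sqrt N}.$$

Since $q\le Cv\ln k$, $L+1\le C\ln k$ and $N\ge ck^r$, this proves (5). ∎

**Remark 2** The class $H$ may depend on $k$. For fixed $d$, the right side of (5) is at most $k^{-d/6+o(1)}$ as long as $v=k^{o(1)}$. Theorem 2 also limits margins: every convex combination $g$ of members of $H$ satisfies $\mathbf E_\mu[fg]\le2\gamma_H(f,\mu)$, so its smallest margin on the data is at most this value.

Combining the two theorems with direct constructions in low dimensions, we obtain the answer to the conjecture of [9].

**Theorem 3** *For every $d\ge1$,*

$$\frac d6\ \le\ \frac12\Big\lceil\frac d3\Big\rceil\ \le\ l(d)\ \le\ \Big\lfloor\frac d2\Big\rfloor+1.$$

*Moreover, $l(1)=l(2)=1$ and $l(3)=2$.*

**Proof** Since $\ln(k/\eta)\le C\ln k\,\ln(1/\eta)$, Theorem 1 gives $l(d)\le a(d)$. This covers all the upper bounds. The general lower bound follows from Theorem 2, since linear classifiers have finite VC-dimension and the gap there is a fixed power of $k$.

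To see that $l(d)\ge1$, place the uniform measure on the points $(i/k,0,\dots,0)$, $1\le i\le k$, and use parallel slabs with alternating labels. The gap is $1/(2k)$. A linear classifier splits the points into a prefix and a suffix, and the labels in each sum to at most one in absolute value. Hence $\gamma\le1/k$.

It remains to show that $l(3)\ge2$. Let $n=\lfloor k/2\rfloor$ and

$$\varphi(x)=\max_{0\le i<n}\big((2i+1)x-i(i+1)\big).$$

Partition $\mathbb R$ into intervals $I_i\supset(i,i+1)$, $0\le i<n$, such that $\varphi$ is affine with slope $2i+1$ on $I_i$. Since $\varphi$ is convex, the $2n$ sets

$$\{x\in I_i,\ z\ge\varphi(y)-\varphi(x)\},\qquad\{y\in I_j,\ z<\varphi(y)-\varphi(x)\}$$

are convex, and they partition $\mathbb R^3$. Label them by $(-1)^i$ and $(-1)^{j+1}$ respectively.

Choose $(i,j)$ uniformly among the pairs of equal parity, of which there are at least $n^2/2$. Choose $(x,y)$ uniformly in $[i+\frac14,i+\frac34]\times[j+\frac14,j+\frac34]$, and set $z=\varphi(y)-\varphi(x)\pm n^{-2}$ with a uniform sign. The two choices of sign have opposite labels. Their contributions to the correlation with $\mathrm{sgn}(\alpha x+\beta y+\zeta z+b)$ therefore cancel, unless $\zeta\ne0$ and

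$$\big|\alpha x+\beta y+\zeta(\varphi(y)-\varphi(x))+b\big|\le|\zeta|\,n^{-2}.\tag{9}$$

On the square $(i,j)$, the expression inside the absolute value is affine, with gradient $(\alpha-(2i+1)\zeta,\ \beta+(2j+1)\zeta)$. On all but at most one square, a component of this gradient has absolute value at least $|\zeta|$, and then (9) has conditional probability at most $4/n^2$. The correlation is thus at most $6/n^2$ in absolute value.

Finally, $\varphi$ has Lipschitz constant less than $2n$, so moving each coordinate by less than $1/(4n^3)$ preserves the label. Dividing all coordinates by $2n^2$ places the data in $[-1,1]^3$, with gap $1/(8n^5)\ge k^{-5}$ and $\gamma\le3/n^2$. ∎

## 4 Convergence Rates

In Sections 2 and 3 we estimated the edge available in a single iteration. We now show that these estimates control the convergence of AdaBoost from both sides. The lower bound needs an argument, because Theorem 2 supplies only one hard distribution and AdaBoost changes the distribution at every step.

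Run AdaBoost [7] with initial weights $\mu$, and let $g_T=\sum_{t\le T}\alpha_th_t$. At step $t$ the measure $\mu$ is reweighted in proportion to $e^{-fg_{t-1}}$, the classifier $h_t$ has weighted error $\epsilon_t$, and $\alpha_t=\frac12\ln((1-\epsilon_t)/\epsilon_t)$. The exponential loss, which bounds the training error from above, satisfies the standard identity

$$\mathcal E_T:=\mathbf E_\mu\big[e^{-fg_T}\big]=\prod_{t\le T}2\sqrt{\epsilon_t(1-\epsilon_t)}=\prod_{t\le T}\frac1{\cosh\alpha_t}.\tag{10}$$

**Theorem 4** *(i) Let $f\in\mathcal F_k$, and let $\mu$ be finitely supported with gap $\eta$. If each $h_t$ is a linear classifier of smallest weighted error, then*

$$\mathcal E_T\le\exp\Big(-\frac{cT}{k^{2a(d)}\ln^{2d+2}(k/\eta)}\Big).$$

*(ii) Let $H$ have VC-dimension at most $v$, let $r=\lceil d/3\rceil$, and let $k$ be sufficiently large in terms of $d$ and $v$. For the pair $(f,\mu)$ of Theorem 2, and for any choice of classifiers $h_t\in H$,*

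$$\mathcal E_T\ge\exp\Big(-\frac{CT\,(v\ln k)^{36r^2}}{k^{r}}\Big).$$

**Proof** Reweighting preserves the gap, so (2) applies at every step. Part (i) follows from (10) and the inequality $2\sqrt{\epsilon(1-\epsilon)}\le e^{-2(1/2-\epsilon)^2}$.

For (ii), let $\gamma=\gamma_H(f,\mu)$, which is less than $1/6$ for large $k$. In particular $0<\epsilon_t<1$, so every $\alpha_t$ is finite. Let $\bar\alpha=T^{-1}\sum_t|\alpha_t|$. Jensen's inequality gives

$$\mathcal E_T\ge\exp(-\mathbf E_\mu[fg_T])\ge\exp(-2\gamma T\bar\alpha).$$

On the other hand, (10) and the convexity of $\ln\cosh$ give $\mathcal E_T\le\exp(-T\ln\cosh\bar\alpha)$. Therefore

$$\tfrac13\min\{\bar\alpha,\bar\alpha^2\}\le\ln\cosh\bar\alpha\le2\gamma\bar\alpha.$$

Since $\gamma<1/6$, this forces $\bar\alpha\le6\gamma$. Hence $\mathcal E_T\ge\exp(-12\gamma^2T)$, and (5) completes the proof. ∎

For fixed $d$ and gap $k^{-3}$, the worst-case number of iterations needed to halve the exponential loss with linear classifiers thus lies between $k^{d/3-o(1)}$ and $k^{d+2+o(1)}$. In addition, every weighted sample from a distribution with gap $\eta$ has that gap. Substituting (2) into (1) therefore bounds the generalization error by

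$$C\,\frac{k^{2a(d)}\ln^{2d+2}(k/\eta)\,\ln m+\ln(1/\delta)}{m}.$$

## 5 Discussion

We have extended the one-dimensional theorem of Mannor and Meir to convex decision regions in every dimension, and determined the order of the exponent in their conjecture. Some dependence on the gap is unavoidable when $d\ge2$. Once a logarithmic dependence is allowed, the exponent is $1,1,2$ in dimensions $1,2,3$, and grows linearly with $d$. The linear growth persists for every class of weak classifiers of bounded VC-dimension.

Our bounds leave open a factor of about three in the exponent. In the lower bound, a factor $1/3$ comes from the dimension needed to store a polynomial together with its square, and a factor $1/2$ comes from the square-root cancellation in (8). We do not know whether either can be improved, or whether $l(d)/d$ converges.

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

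[2] N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

[3] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[4] G. Brightwell, C. Kenyon and H. Paugam-Moisy. Multilayer neural networks: one or two hidden layers? In *Advances in Neural Information Processing Systems 9*, 1996.

[5] A. da Cunha, K.G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.

[6] J. Erickson. New lower bounds for halfspace emptiness. In *Proceedings of the 37th Symposium on Foundations of Computer Science*, 1996.

[7] Y. Freund and R.E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[8] M.M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

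[9] S. Mannor and R. Meir. Weak learners and improved rates of convergence in boosting. In *Advances in Neural Information Processing Systems 13*, 2000.

[10] S. Mannor and R. Meir. On the existence of linear weak learners and applications to boosting. *Machine Learning*, 48, 2002.

[11] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[12] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[13] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[16] J. Thaler. Lower bounds for the approximate degree of block-composed functions. In *Proceedings of the 43rd International Colloquium on Automata, Languages, and Programming*, 2016.
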